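\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\HS{\mathrm{HS}}
\newcommand{\jb}[1]{\langle #1\rangle}
\renewcommand{\d}{\,{\rm d}}

\title{Exponential Speedup by Gradient Noise for Wide Two-Layer
Physics-Informed Neural Networks for the Poisson Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Convergence theorems for physics-informed neural networks (PINNs) show that stochastic gradient methods are not much worse than gradient descent. We prove that an unbiased stochastic gradient method can be exponentially better. We train two-layer tanh PINNs for the Poisson equation from the standard Gaussian initialization by the forward gradient method, which uses one fresh sampling point and one random directional derivative per step. In any fixed dimension, and for every solution in $H^\beta$, $\beta>2$, with bounded data, it reaches accuracy $\eps$ with width and number of steps polynomial in $1/\eps$ and in the size of the solution. In particular, its cost on a wave packet of frequency $K$ is polynomial in $K$. Gradient descent with the same step size rule, started from zero output weights, needs $\exp(cK^{2/3})$ steps on this problem at every width. The proof assumes nothing about the Gram matrix. It shows that the parameters follow a Brownian motion whose clock is driven by the residual, so that the hidden weights spread to high frequencies as long as the equation is unsolved.
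\end{abstract}

\maketitle

\section{Introduction}

A physics-informed neural network (PINN) \cite{Raissi} approximates the solution of a partial differential equation (PDE) by minimizing the residuals of the equation and of the boundary condition. The loss is nonconvex in the parameters and is usually minimized by a stochastic gradient method. One would like to know how many neurons and steps this takes, and whether the randomness of the gradient helps or hurts.

Most of the available theory uses the neural tangent kernel (NTK) \cite{Jacot}. Gao, Gu and Ng \cite{GaoGuNg} proved that gradient descent (GD) drives the empirical loss of a wide two-layer PINN to zero; see \cite{Xu,Lyu} for extensions. Jin and Wu \cite{JinWu} treated stochastic gradient descent (SGD) and its continuous time model, and Gao \cite{GaoAdam} treated Adam. These results concern a fixed set of sampling points. They require a width polynomial in the inverse of the smallest eigenvalue of a Gram matrix, a quantity studied in \cite{JinWuEig}. For the population loss, convergence in the infinite width limit is known for gradient flow \cite{JSC,SSC} and for second-order methods \cite{Riedl}. Nie{\ss}en and M\"uller \cite{NM} analyzed projected SGD with fresh points, up to the distance of the solution from a ball in the function space of the initial kernel.

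All these analyses keep each neuron near its initial value, which is known as lazy training \cite{Chizat}. Gradient noise enters as an error term, and the bounds in \cite{JinWu} ask for more neurons for SGD than for GD. That paper leaves open the case of points sampled on the fly, and asks for a theory beyond lazy training that accounts for multiscale problems. For the tanh activation the second question cannot be avoided. Lemma \ref{lem:flat} below shows that, for a solution of frequency $K$, the lazy neighborhood of the initialization contains no useful network unless the width exceeds $\exp(cK^{2/3})$. This is a quantitative form of the spectral bias of PINNs \cite{WWP}.

In this work we show that gradient noise can remove this obstruction. We study forward gradient descent (FGD) \cite{NS,Baydin}, which replaces a sampled gradient $G$ by the unbiased estimate $(\xi\cdot G)\xi$ with a Gaussian direction $\xi$. Estimators of this type are used to train PINNs without backpropagation \cite{LiangGao}. Our contributions are as follows.
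\begin{itemize}
\item[(i)] With points sampled on the fly, FGD solves the Poisson equation at polynomial width and in polynomially many steps, for every solution in $H^\beta$, $\beta>2$, with bounded data. It also fits arbitrary bounded data on separated points at polynomial cost. See Theorem \ref{thm:main} and its corollaries.
\item[(ii)] The same holds for gradient flow perturbed by isotropic noise whose variance is proportional to the loss (Theorem \ref{thm:flow}).
\item[(iii)] On a wave packet of frequency $K$, GD from zero output weights makes essentially no progress for $\exp(cK^{2/3})$ steps, at any width. Ordinary SGD fails in the same way on very wide networks (Theorem \ref{thm:lower}).
\end{itemize}
To our knowledge, (i) is the first polynomial bound for gradient training of tanh PINNs from the standard initialization that covers a whole Sobolev class. Together with (iii), it shows that an unbiased estimate can outperform the exact gradient by a stretched exponential factor.

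Analyses of random directional derivatives usually bound the slowdown relative to exact gradients, by the dimension \cite{NS,Bos} or by an effective rank \cite{Malladi}. Noise is known to accelerate the escape from strict saddle points exponentially \cite{DuSaddle}. The obstruction in (iii) is different, since no appreciable descent is possible in a whole unit ball. Several ideas that we use have precedents. Noise proportional to the loss was studied in \cite{Woj,Mori}, and the associated random time change appears in \cite{Mori}. A time-dependent kernel for Langevin training of wide networks was derived by methods of statistical physics in \cite{Avidan}. The distance to a comparison vector is the Lyapunov function of \cite{JiTel,NM}, and moving comparison vectors come from online learning \cite{HW}. Finally, choosing the scale of the initial weights by hand is a known remedy for spectral bias \cite{WWP,Molina}. Here the initialization is standard, and the noise of the estimator changes the scale.

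Section \ref{sec:prelim} introduces the setting and the main tools. Sections \ref{sec:fgd} and \ref{sec:flow} treat discrete and continuous time, Section \ref{sec:example} gives the lower bounds, and Section \ref{sec:concl} discusses limitations. The proofs are in the appendices. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the dimension $d$ and the penalty parameter $\gamma$, and also on $\Omega$ and $\beta$ in statements about uniform sampling. Further, $|\cdot|$ is the Euclidean norm and $\jb{x}=(1+|x|^2)^{1/2}$.

\section{Preliminary}\label{sec:prelim}

\subsection{Physics-informed neural networks}

Let $\Omega$ be a smooth domain contained in the unit ball $\mathbb B$ of $\R^d$, and consider
\begin{equation}\label{eq:poisson}
\Delta u=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega .
\end{equation}
With $\sigma=\tanh$ and $\tilde x=(x,1)$, the network is
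\[
\phi(x;\theta)=\frac1{\sqrt m}\sum_{i=1}^m a_i\,\sigma(w_i\cdot\tilde x),\qquad \theta_i=(a_i,w_i)\in\R\times\R^{d+1}.
\]

\begin{assumption}\label{ass:init}
The initial parameters are independent, $w_i(0)\sim\mathcal N(0,I_{d+1})$, and the $a_i(0)$ have a common symmetric distribution on $[-1,1]$.
\end{assumption}

This assumption is in force throughout. It includes the random signs of \cite{JinWu} and the choice $a_i(0)=0$.

Let $\mu_1$ and $\mu_2$ be probability measures on $\Omega$ and $\partial\Omega$, and let $\mu=(\mu_1+\mu_2)/2$. Uniform measures describe sampling on the fly, and empirical measures describe fixed sampling points. We denote the inner product and norm of $L^2(\mu)$ by $(\cdot,\cdot)$ and $\|\cdot\|$. Set
\[
\cA v=\Delta v,\quad y=f\quad\text{in }\Omega,\qquad\qquad
\cA v=\sqrt\gamma\,v,\quad y=\sqrt\gamma\,g\quad\text{on }\partial\Omega .
\]
With $\psi(w)=\cA[\sigma(w\cdot\tilde x)]$, the PINN loss is
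\[
L(\theta)=\tfrac12\|F(\theta)-y\|^2,\qquad
F(\theta)=\cA\phi(\cdot\,;\theta)=\frac1{\sqrt m}\sum_{i=1}^m a_i\psi(w_i).
\]
We write $J(\theta)$ for the derivative of $F$. If $w=(w',b)$, then $\psi(w;z)$ equals $|w'|^2\sigma''(w\cdot\tilde z)$ in $\Omega$ and $\sqrt\gamma\,\sigma(w\cdot\tilde z)$ on $\partial\Omega$. Both formulas make sense for all $z\in\overline{\mathbb B}$ and satisfy
\begin{equation}\label{eq:psi}
|\nabla_w^j\psi(w;z)|\lesssim\jb w^2,\qquad
|\nabla_z\nabla_w^j\psi(w;z)|\lesssim\jb w^3,\qquad j=0,1,2.
\end{equation}
In particular,
\begin{equation}\label{eq:Gamma}
|\nabla F(\theta;z)|^2\lesssim\Gamma(\theta):=\frac1m\sum_{i=1}^m\jb{\theta_i}^6 .
\end{equation}

Let $r_t=F(\theta(t))-y$ be the residual at step $t$. Draw $z_t\sim\mu$ and $\xi_t\sim\mathcal N(0,I_{m(d+2)})$ independently of each other and of the past, and put $G_t=r_t(z_t)\nabla F(\theta(t);z_t)$. We compare
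\begin{align*}
\text{GD}:&\quad\theta(t+1)=\theta(t)-\eta_t\nabla L(\theta(t)),\\
\text{SGD}:&\quad\theta(t+1)=\theta(t)-\eta_tG_t,\\
\text{FGD}:&\quad\theta(t+1)=\theta(t)-\eta_t(\xi_t\cdot G_t)\xi_t,
\end{align*}
all with the step size $\eta_t=\eta/\Gamma(\theta(t))$. This is a fixed multiple of the inverse of the curvature bound \eqref{eq:Gamma}. The three updates have the same conditional mean. The scalar $\xi_t\cdot G_t$ is a directional derivative of the sampled loss and costs one forward pass.

\subsection{The class of problems}

A single number $\Lambda$ will bound the frequency and the size of the data.

\begin{definition}
Let $\eps\in(0,1]$ and let $\Lambda\ge1/\eps$ be an integer. The data $y$ are \emph{$(\Lambda,\eps)$-resolvable} if $|y|\le\Lambda$ holds $\mu$-a.e.\ and there is a measurable $\omega:\R^{d+1}\to[-\Lambda,\Lambda]$, supported in $\{|w|\le\Lambda\}$, such that
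\[
\Big\|y-\int\psi(w)\,\omega(w)\d w\Big\|\le\eps .
\]
\end{definition}

\begin{lemma}\label{lem:resolve}
For a suitable constant $C$, the data are $(\Lambda,\eps)$-resolvable in each of the following cases.
\begin{itemize}
\item[(i)] The measures $\mu_1,\mu_2$ are uniform, $\beta>2$, $U:=1+\|u\|_{H^\beta(\Omega)}+\|f\|_\infty+\|g\|_\infty$ is finite, and $\Lambda\ge C(U/\eps)^{\max\{1,1/(\beta-2)\}}$.
\item[(ii)] The measure $\mu$ is supported on points at mutual distance at least $q\in(0,1]$, $|f|,|g|\le1$ at these points, and $\Lambda\ge Cq^{-d-3}/\eps$.
\end{itemize}
\end{lemma}

\subsection{The idea of the analysis}

\begin{theorem}[informal statement]
Fix $d$ and $\beta>2$, and sample uniformly on the fly. FGD solves \eqref{eq:poisson} to accuracy $\eps$ in $H^{1/2}(\Omega)$ with width and number of steps polynomial in $U/\eps$. There are problems with $U$ polynomial in $K$ on which GD from zero output weights needs $\exp(cK^{2/3})$ steps to halve the residual, whatever the width.
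\end{theorem}

A step of SGD changes a typical coordinate by order $\eta/\sqrt m$. A step of FGD changes it by order $\eta$, almost entirely through noise. The next lemma separates this noise exactly. We write $\E_t$ for the conditional expectation given $\cF_t$.

\begin{lemma}\label{lem:couple}
The FGD iterates can be realized as
\[
\theta(t)=W(S_t)+D_t,\qquad S_{t+1}=S_t+h_t,\qquad h_t=\eta_t^2\zeta_t^2|G_t|^2,\qquad S_0=0,\quad D_0=0,
\]
where $W$ is a standard Brownian motion in $\R^{m(d+2)}$ started at $\theta(0)$ and $\zeta_t\sim\mathcal N(0,1)$ is independent of $z_t$. There is a filtration $(\cF_t)$ to which $S_t$, $D_t$ and the stopped path $W(\cdot\wedge S_t)$ are adapted, such that $(z_t,\zeta_t)$ is independent of $\cF_t$ and
\begin{equation}\label{eq:moments}
\E_t[D_{t+1}-D_t]=-\eta_t\nabla L(\theta(t)),\qquad \E_t|D_{t+1}-D_t|^2=4\,\E_th_t .
\end{equation}
\end{lemma}

We shall bound $|D_t|$ independently of $m$. The network can then be linearized at the moving point $W(S_t)$, although this point may be far from $\theta(0)$. At clock time $s$ the hidden weights of $W$ have variance $1+s$. The clock advances as long as the residual is large, and once it passes $\Lambda^2$ the linearized network can represent the data with coefficients of polynomial size.

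Three difficulties remain. The clock depends on $W$, so the estimates must be uniform in $s$. The noise creates a large random function $F(W(s))$, which training has to cancel continually. Finally, the clock must not run away.

\subsection{The Brownian network}

For the upper bounds we assume that $y$ is $(\Lambda,\eps)$-resolvable and that
\begin{equation}\label{eq:regime}
\Lambda\ge\Lambda_0,\qquad 0<\eta\le\Lambda^{-kd},\qquad m\ge\eta^{-7}.
\end{equation}
Here $\Lambda_0$ depends only on $d$ and $\gamma$, and $k$ is an absolute constant. Set
\[
\rho=\Lambda^7,\qquad M=\rho^{4d},\qquad n=2\rho^{33d},\qquad Q=\Lambda^{12}/\eta,\qquad \bar D=\Lambda\sqrt Q .
\]
We fix $k$ so large that \eqref{eq:regime} implies
\begin{equation}\label{eq:sizes}
nM\le\eta^{-1/2},\qquad nM\bar D\le Q,\qquad \rho^2\le M\le\bar D\le m^{1/12}.
\end{equation}

\begin{lemma}\label{lem:lin}
Let $\theta=\bar\theta+D$ with $\max_i|\bar\theta_i|\le m^{1/12}$ and $|D|\le m^{1/12}$. Then $\Gamma(\theta)\lesssim\Gamma(\bar\theta)$ and, for all $z$,
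\[
|\nabla F(\theta;z)-\nabla F(\bar\theta;z)|\lesssim m^{-1/6},\qquad
|F(\theta;z)-F(\bar\theta;z)-\nabla F(\theta;z)\cdot D|\lesssim m^{-1/12}.
\]
\end{lemma}

The following lemma takes the place of the positivity of the Gram matrix.

\begin{lemma}\label{lem:brown}
There is a piecewise constant process $v(s)\in\R^{m(d+2)}$, $0\le s\le\rho^2$, adapted to $W$ and with at most $n$ pieces, with the following property. Outside an event of probability $O(\Lambda^{-2})$, for all $s\in[0,\rho^2]$,
\begin{gather}
\max_i|W_i(s)|\le m^{1/12},\qquad \Gamma(W(s))\lesssim(1+s)^3,\qquad \inf_z|\nabla F(W(s);z)|\gtrsim1,\label{eq:good1}\\
|v(s)|\le M,\qquad \big\|\one_{s\ge\Lambda^2}\,y-F(W(s))-J(W(s))v(s)\big\|\le4\eps.\label{eq:good2}
\end{gather}
\end{lemma}

Thus $v(s)$ cancels the random function at all times, and from clock time $\Lambda^2$ on it also fits the data.

\section{Convergence analysis of FGD}\label{sec:fgd}

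We run FGD for
\[
T=\min\Big\{t:\ \sum_{j<t}\eta_j\ge\tau\Big\}\quad\text{steps},\qquad\text{where }\tau=Q/\eps^2 .
\]
The output $\hat\theta$ is one of $\theta(0),\dots,\theta(T-1)$, drawn with probabilities proportional to $\eta_t$.

For the analysis, let $\nu$ be the first $t$ at which $t=T$, or $S_t>\rho^2$, or $|D_t|>\bar D$, or one of \eqref{eq:good1} and \eqref{eq:good2} fails at $s=S_t$. This is a stopping time. Unlike the stopping time in \cite{JinWu}, it allows every neuron to move far. For $t<\nu$ put $v_t=v(S_t)$.

\begin{lemma}\label{lem:step}
On the event $\{t<\nu\}$,
\[
\E_t|D_{t+1}-v_t|^2\le|D_t-v_t|^2-\eta_tL(\theta(t))+51\eps^2\eta_t
+C\,\frac{\Lambda^{10}}{\eta}\,\one_{S_t<\Lambda^2}\,\E_t\min\{h_t,1\}.
\]
\end{lemma}

The last term is the cost of not yet being able to represent the data. It is proportional to the advance of the clock, so its sum over $t$ is bounded. This leads to the main result.

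\begin{theorem}\label{thm:main}
Let $y$ be $(\Lambda,\eps)$-resolvable, and let \eqref{eq:regime} hold. Then there is an event $\cE$ with $\P(\cE)\ge1-1/\Lambda$ on which FGD stops after $T\le\Lambda^{57}\eta^{-2}$ steps, and
\[
\E\big[L(\hat\theta)\,\one_{\cE}\big]\lesssim\eps^2 .
\]
\end{theorem}

We combine this with Lemma \ref{lem:resolve} and with the classical estimate
\[
\|v\|_{H^{1/2}(\Omega)}\lesssim\|\Delta v\|_{L^2(\Omega)}+\|v\|_{L^2(\partial\Omega)},\qquad v\in H^2(\Omega),
\]
for which see \cite{LM} or \cite[(4)]{NM}.

\begin{corollary}[sampling on the fly]\label{cor:fly}
In case {\rm(i)} of Lemma \ref{lem:resolve}, take
\[
\Lambda=\big\lceil C(U/\eps)^{\max\{1,1/(\beta-2)\}}\big\rceil,\qquad \eta=\Lambda^{-kd},\qquad m\ge\Lambda^{7kd},
\]
with $C$ large. On an event $\cE$ of probability at least $1-\eps$, FGD stops within $\Lambda^{3kd}$ steps, and
\[
\E\big[\|\phi(\cdot\,;\hat\theta)-u\|^2_{H^{1/2}(\Omega)}\one_\cE\big]\lesssim\eps^2 .
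\]
\end{corollary}

\begin{corollary}[fixed sampling points]
In case {\rm(ii)} of Lemma \ref{lem:resolve}, take $\Lambda=\lceil Cq^{-d-3}/\eps\rceil$, and $\eta$ and $m$ as above. On an event $\cE$ of probability at least $1-\eps$, FGD stops within $\Lambda^{3kd}$ steps, and $\E[L(\hat\theta)\one_\cE]\lesssim\eps^2$.
\end{corollary}

\begin{remark}
Neither corollary involves an eigenvalue of the initial Gram matrix, and the solution need not lie in the function space of the initial kernel. The number $\Lambda$ enters the algorithm only through an upper bound on $\eta$, a lower bound on $m$, and the length of the run. Every smaller $\eta$ works with a correspondingly longer run and larger width.
\end{remark}

\section{Continuous time model}\label{sec:flow}

The speedup does not depend on the variable step size or on the sampling of points. Consider
\begin{equation}\label{eq:sde}
{\rm d}\theta(t)=-\nabla L(\theta(t))\d t+\sqrt{\eta L(\theta(t))}\d B_t ,
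\end{equation}
where $B$ is a standard Brownian motion in $\R^{m(d+2)}$. This is the isotropic model of \cite{Woj}. It differs from the stochastic gradient flow of \cite{JinWu} only in the noise covariance, which there has a trace essentially independent of the width. The coefficients are locally Lipschitz, so \eqref{eq:sde} has a unique maximal solution.

\begin{theorem}\label{thm:flow}
Let $y$ be $(\Lambda,\eps)$-resolvable, let \eqref{eq:regime} hold, and let $\tau=\Lambda^{12}/(\eta\eps^2)$. With probability at least $1-1/\Lambda$, the solution of \eqref{eq:sde} exists on $[0,\tau]$ and
\[
\frac1\tau\int_0^\tau L(\theta(t))\d t\lesssim\eps^2 .
\]
\end{theorem}

\section{An oscillatory example}\label{sec:example}

Let $\mu_1,\mu_2$ be uniform and fix $x_0\in\Omega$. For large $K$ consider the wave packet
\[
u_K(x)=c_K\,e^{-K|x-x_0|^2}\cos(Kx_1),\qquad y_K=\cA u_K,
\]
where $x_1$ is the first coordinate and $c_K>0$ is chosen so that $\|y_K\|=1$. The leading term of $\Delta u_K$ is $-K^2u_K$, and $u_K$ and its derivatives are exponentially small outside $\Omega$. Hence
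\begin{equation}\label{eq:packet}
c_K\asymp K^{d/4-2},\qquad \|y_K\|_\infty\lesssim K^{d/4},\qquad \|u_K\|_{H^\beta(\Omega)}\lesssim K^{\beta-2}.
\end{equation}

\begin{lemma}\label{lem:flat}
There is $c>0$ such that the following holds for all large $K$ and all $m\ge1$, with $\delta_K=\exp(-cK^{2/3})$. With probability at least $1-\delta_K$,
\[
|(F(\theta),y_K)|\le\delta_K\big(1+|\theta-\theta(0)|\big)\qquad\text{whenever}\quad\max_i|\theta_i-\theta_i(0)|\le1 .
\]
\end{lemma}

In this neighborhood $|\theta-\theta(0)|\le\sqrt m$, so $\|F(\theta)-y_K\|\ge1-2\delta_K\sqrt m$. No algorithm that stays in it can halve the residual unless $m\gtrsim\delta_K^{-2}$. The next theorem shows that a larger width does not rescue GD or SGD.

\begin{theorem}\label{thm:lower}
Let $y=\alpha y_K$ with $\alpha\in(0,1]$ and $K$ large, and let $\eta$ be at most a small constant.
\begin{itemize}
\item[(i)] Let $a_i(0)=0$, and let $m\ge1$ be arbitrary. With probability at least $1-\delta_K$, GD satisfies
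\[
\|r_t\|\ge\alpha-2\delta_K\qquad\text{for all }t\le1/(16\delta_K).
\]
\item[(ii)] Take any initialization in Assumption \ref{ass:init}, and let $T_0=\lfloor\min\{\delta_K^{-1/2},m^{1/12}\}\rfloor$. With probability at least $1-C/T_0$, both GD and SGD satisfy $\|r_t\|\ge\alpha-2\delta_K^{1/2}$ for all $t\le T_0$.
\end{itemize}
\end{theorem}

For $\alpha=1$, Corollary \ref{cor:fly} and \eqref{eq:packet} show that FGD reaches accuracy $1/K$ with width and number of steps polynomial in $K$. With the same $\eta$, the same number of steps and the same sufficiently large polynomial width, GD and SGD still have residual at least $1-o(1)$. By part (i), no choice of width changes this for GD from zero output weights.

The choice $\alpha=K^{-\max\{\beta-2,d/4\}}$ gives $U\lesssim1$. On such a bounded set of problems, the worst-case residual of GD after $t$ steps is therefore at least a negative power of $\log t$. That of FGD, run with a budget of $t$ steps, is at most a negative power of $t$.

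\section{Concluding remarks and discussions}\label{sec:concl}

We have shown that the covariance of an unbiased gradient estimate can decide whether a wide tanh PINN is trained in polynomial or in stretched exponential time. The analysis allows sampling on the fly and does not keep the neurons near their initial values.

The results have clear limits. First, the constant $k$ given by the proof is in the hundreds, so the bounds separate polynomial from exponential cost but do not predict running times. They also depend exponentially on $d$. Second, the upper bound is for FGD, not for ordinary SGD. Our lower bound for the latter covers only $m^{1/12}$ steps at polynomial width, and its later behavior is open. Third, the discrete proof uses the normalization of the step size by $\Gamma$, and we do not know whether a constant step size suffices. Last, the noise adapts the scale of the hidden weights but not their directions, so it does not exploit low-dimensional structure in the solution.

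\begin{thebibliography}{99}
\bibitem{Avidan} Y. Avidan, Q. Li, and H. Sompolinsky. Connecting NTK and NNGP: a unified theoretical framework for wide neural network learning dynamics. arXiv:2309.04522.
\bibitem{Baydin} A. G. Baydin, B. A. Pearlmutter, D. Syme, F. Wood, and P. Torr. Gradients without backpropagation. arXiv:2202.08587.
\bibitem{Bos} T. Bos and J. Schmidt-Hieber. Convergence guarantees for forward gradient descent in the linear regression model. \emph{J. Statist. Plann. Inference}, 233, 2024.
\bibitem{Chizat} L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. In \emph{NeurIPS}, 2019.
\bibitem{DuSaddle} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In \emph{NeurIPS}, 2017.
\bibitem{GaoAdam} Y. Gao. On the global convergence of stochastic Adam for physics-informed neural networks. arXiv:2611.11905.
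\bibitem{GaoGuNg} Y. Gao, Y. Gu, and M. Ng. Gradient descent finds the global optima of two-layer physics-informed neural networks. In \emph{ICML}, 2023.
\bibitem{HW} M. Herbster and M. K. Warmuth. Tracking the best linear predictor. \emph{J. Mach. Learn. Res.}, 1, 2001.
\bibitem{Jacot} A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.
\bibitem{JiTel} Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. In \emph{ICLR}, 2020.
\bibitem{JSC} D. Jiang, J. Sirignano, and S. N. Cohen. Global convergence of deep Galerkin and PINNs methods for solving partial differential equations. arXiv:2305.06000.
\bibitem{JinWu} B. Jin and L. Wu. Convergence of stochastic gradient methods for wide two-layer physics-informed neural networks for the Poisson equation. arXiv:2508.21571.
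\bibitem{JinWuEig} B. Jin and L. Wu. On the extreme eigenvalues of the Gram matrix in physics-informed neural networks for the Poisson equation. arXiv:2608.22426.
\bibitem{LiangGao} Z. Liang and H. Gao. Stochastic dimension zeroth-order estimator: stable and memory-efficient training of PINNs. arXiv:2603.24002.
\bibitem{LM} J.-L. Lions and E. Magenes. \emph{Non-Homogeneous Boundary Value Problems and Applications I}. Springer, 1972.
\bibitem{Lyu} Z. Lyu. Checkable NTK positivity and finite-width gradient descent for scalar- and vector-valued PINNs with strong-form, weak-form, and nonlocal linear constraints. arXiv:2610.04357.
\bibitem{Malladi} S. Malladi et al. Fine-tuning language models with just forward passes. In \emph{NeurIPS}, 2023.
\bibitem{Molina} J. Molina, P. Perdikaris, M. Petrache, M. Courdurier, and F. Sahli Costabal. Operator-informed initialization for Fourier features physics-informed neural networks. arXiv:2610.03378.
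\bibitem{Mori} T. Mori, L. Ziyin, K. Liu, and M. Ueda. Power-law escape rate of SGD. In \emph{ICML}, 2022.
\bibitem{Murata} N. Murata. An integral representation of functions using three-layered networks and their approximation bounds. \emph{Neural Networks}, 9, 1996.
\bibitem{NS} Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.}, 17, 2017.
\bibitem{NM} J. Nie{\ss}en and J. M\"uller. Non-asymptotic analysis of projected gradient descent for physics-informed neural networks. arXiv:2505.07311.
\bibitem{Raissi} M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378, 2019.
\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.
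\bibitem{Riedl} K. Riedl, J. Sirignano, and K. Spiliopoulos. Global convergence of second-order methods for physics-informed neural networks in the overparameterized limit. arXiv:2611.34452.
\bibitem{SSC} J. Sirignano, K. Spiliopoulos, and S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726.
\bibitem{WWP} S. Wang, H. Wang, and P. Perdikaris. On the eigenvector bias of Fourier feature networks: from regression to solving multi-scale PDEs with physics-informed neural networks. \emph{Comput. Methods Appl. Mech. Engrg.}, 384, 2021.
\bibitem{Woj} S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part II: continuous time analysis. \emph{J. Nonlinear Sci.}, 34, 2024.
\bibitem{Xu} X. Xu, T. Du, W. Kong, B. Shan, Y. Li, and Z. Huang. Convergence of implicit gradient descent for training two-layer physics-informed neural networks. arXiv:2407.02827.
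\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:prelim}}

\subsection{Proof of Lemma \ref{lem:resolve}}

We use a truncated ridgelet representation in the spirit of \cite{Murata}. Let $\chi(t)=\sigma(t+1)-\sigma(t-1)$. This function and its derivatives are $O(e^{-2|t|})$, and
\[
c_0:=\int_\R\chi(t)e^{-{\rm i}t}\d t=\frac{2\pi\sin1}{\sinh(\pi/2)}\ne0 .
\]
Hence $e^{{\rm i}t}=c_0^{-1}\int\chi(t+b)e^{-{\rm i}b}\d b$. For $N\ge1$ and $|t|\le N$, restricting the integral to $|b|\le2N$ changes it and its first two derivatives by $O(e^{-2N})$. The restricted integral has the form $\int\sigma(t+b)\varphi_N(b)\d b$, where $|\varphi_N|\le2$ and $\varphi_N$ vanishes for $|b|>2N+1$.

For real $u\in L^1(\R^d)$, let $P_Nu$ have Fourier transform $\hat u\one_{|\cdot|\le N}$, and put
\[
\omega(w',b)=(2\pi)^{-d}\,\one_{|w'|\le N}\,{\rm Re}\big(c_0^{-1}\hat u(w')\varphi_N(b)\big).
\]
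Then $\omega$ is supported in $\{|w|\le4N\}$ and $|\omega|\lesssim\|u\|_{L^1}$. Fourier inversion with $t=w'\cdot x$ gives
\begin{equation}\label{eq:ridgelet}
\Big\|\cA P_Nu-\int\psi(w)\omega(w)\d w\Big\|\lesssim N^{d+2}e^{-2N}\|u\|_{L^1}.
\end{equation}
Take $N=\Lambda/4$. If $\|u\|_{L^1}$ is at most a small multiple of $\Lambda$ and $\Lambda$ is large, then $|\omega|\le\Lambda$ and the error \eqref{eq:ridgelet} is at most $1/(2\Lambda)\le\eps/2$. It remains to find such a $u$ with $\cA u=y$ and $\|\cA(u-P_Nu)\|\le\eps/2$.

In case (i), extend the solution to a function supported in $2\mathbb B$ with $\|u\|_{H^\beta(\R^d)}\lesssim U$. Then $\|u\|_{L^1}\lesssim U$, and the trace theorem gives $\|\cA(u-P_Nu)\|\lesssim\|u-P_Nu\|_{H^2}\lesssim N^{2-\beta}U$.

In case (ii), fix $\chi_0\in C_c^\infty(\frac12\mathbb B)$ equal to one near the origin, and sum over the sampling points:
\[
u(x)=\sum_{z\in\Omega}f(z)\frac{|x-z|^2}{2d}\chi_0\Big(\frac{x-z}q\Big)+\sum_{z\in\partial\Omega}g(z)\chi_0\Big(\frac{x-z}q\Big).
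\]
The summands have disjoint supports in $2\mathbb B$. So $\cA u=y$ on the support of $\mu$, $\|u\|_{L^1}\lesssim1$ and $|\hat u(w')|\lesssim(q|w'|)^{-d-3}$. Thus $\|u-P_Nu\|_{C^2}\lesssim q^{-d-3}/N$. In both cases the bound on $\Lambda$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:couple}}

Let $\hat G_t=G_t/|G_t|$, with $\hat G_t=0$ if $G_t=0$. When $G_t\neq0$, write $\xi_t=\zeta_t\hat G_t+\xi_t^\perp$ with $\xi_t^\perp\perp G_t$. The FGD increment is
\[
-\eta_t\zeta_t^2G_t-\eta_t\zeta_t|G_t|\,\xi_t^\perp .
\]
Given the past, $z_t$ and $\zeta_t$, the second term is a centered Gaussian with covariance $h_t(I-\hat G_t\hat G_t^\top)$.

Now take $W$ and an independent i.i.d.\ sequence $(z_t,\zeta_t)$, and define recursively
\[
\delta W_t=W(S_t+h_t)-W(S_t),\qquad
\theta(t+1)=\theta(t)-\eta_t\zeta_t^2G_t+(I-\hat G_t\hat G_t^\top)\,\delta W_t .
\]
Let $\cF_t$ be generated by $S_t$, $W(\cdot\wedge S_t)$ and $(z_j,\zeta_j)_{j<t}$. Given the whole sequence $(z_j,\zeta_j)$, induction shows that $S_t$ is a stopping time of $W$ and that $h_t$ is determined by the path up to $S_t$. By the strong Markov property, $\delta W_t\sim\mathcal N(0,h_tI)$ given $\cF_t$, $z_t$ and $\zeta_t$. So this process has the law of FGD. Finally,
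\[
D_{t+1}-D_t=-\big(\eta_t\zeta_t^2|G_t|+\hat G_t\cdot\delta W_t\big)\hat G_t ,
\]
and \eqref{eq:moments} follows from $\E_tG_t=\nabla L(\theta(t))$, $\E\zeta_t^2=1$ and $\E\zeta_t^4=3$. \qed

\subsection{Proof of Lemma \ref{lem:lin}}

We have $\Gamma(\theta)\lesssim\Gamma(\bar\theta)+|D|^6/m\le2\Gamma(\bar\theta)$. The Hessian of $F(\cdot\,;z)$ is block diagonal, with one block for each neuron. By \eqref{eq:psi}, its operator norm is
\begin{equation}\label{eq:hess}
O\big(m^{-1/2}\max_i\jb{\theta_i}^3\big).
\end{equation}
On the segment from $\bar\theta$ to $\theta$ this is $O(m^{-1/4})$. Both estimates follow from Taylor's formula. \qed

\subsection{Proof of Lemma \ref{lem:brown}}

Write $W_i(s)=(a_i(s),w_i(s))$. The variable $w_i(s)$ has the density $\pi_s$ of $\mathcal N(0,(1+s)I_{d+1})$, and $a_i(s)$ is symmetric and independent of it.

\emph{Step 1: fluctuations.} Let $H\in C^2(\R^{d+2})$ satisfy $|\nabla^jH(\vartheta)|\lesssim\jb\vartheta^l$ for $j\le2$, and set
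\[
X_H(s)=\frac1{\sqrt m}\sum_{i=1}^m\big(H(W_i(s))-\E H(W_i(s))\big).
\]
By It\^o's formula, ${\rm d}X_H=m^{-1/2}\sum_i\nabla H(W_i)\cdot{\rm d}W_i+\frac12X_{\Delta H}\d s$. Apply the Burkholder--Davis--Gundy inequality to the first term, and the Marcinkiewicz--Zygmund inequality to $X_{\Delta H}(s)$, which is a normalized sum of independent centered variables. For fixed $p\ge2$ and $[s_0,s_0+\kappa]\subset[0,2\rho^2]$ this gives
\begin{equation}\label{eq:fluct}
\|X_H(0)\|_{L^p(\P)}\lesssim1,\qquad
\Big\|\sup_{s_0\le s\le s_0+\kappa}|X_H(s)-X_H(s_0)|\Big\|_{L^p(\P)}\lesssim\rho^l(\sqrt\kappa+\kappa).
\end{equation}

\emph{Step 2: proof of \eqref{eq:good1}.} The first bound follows from the Gaussian maximal inequality and $\rho\le m^{1/24}$. For the second, take $H=\jb\vartheta^6$. Its mean is $O((1+s)^3)$, and by \eqref{eq:fluct} the supremum of $m^{-1/2}|X_H|$ is $O(m^{-1/2}\rho^8)$ in $L^2(\P)$.

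For the third bound, note that $|\nabla F(W(s);z)|^2\ge m^{-1}\sum_i\psi(w_i(s);z)^2$. We claim that $\E\psi(w_i(s);z)^2\gtrsim1$ for all $s$ and $z$. Let $R^2=1+s$. On the boundary the claim holds because $w\cdot\tilde z$ is a centered Gaussian with variance at least one. In the interior, $R\le|w'|\le2R$ has probability $\gtrsim1$. Given such a $w'$, the event $w\cdot\tilde z\in[1,2]$ has probability $\gtrsim1/R$, and on it $|\sigma''|\gtrsim1$. So the mean is $\gtrsim R^3$.

Now apply \eqref{eq:fluct} with $p=d+2$ to $\psi^2$ and $\nabla_z\psi^2$, for each of the two formulas for $\psi$. By the embedding $W^{1,p}(\mathbb B)\subset C(\overline{\mathbb B})$, the supremum over $s$ and $z$ of the deviation of $m^{-1}\sum_i\psi(w_i(s);z)^2$ from its mean is $O(m^{-1/2}\rho^7)$ in $L^p(\P)$. Markov's inequality proves \eqref{eq:good1}.

\emph{Step 3: the vector $v$ at a grid point.} Let $\kappa=M^{-4}\rho^{-15}$. The grid $\kappa\mathbb Z\cap[0,\rho^2]$ contains $\Lambda^2$ and has at most $n$ points. Define $A(s):\R^m\to L^2(\mu)$ by
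\[
A(s)c=\frac1{\sqrt m}\sum_ic_i\psi(w_i(s)).
\]
Then $F(W(s))=A(s)a(s)$. Identifying $c\in\R^m$ with a perturbation of the output weights, we also have $J(W(s))c=A(s)c$. Fix a grid point $s$ and omit it from the notation.

We first cancel the random function. Cover $\overline{\mathbb B}$ by disjoint cubes of side $\rho^{-5}$. Let $V\subset L^2(\mu)$ consist of the functions that are constant on the intersection of each cube with $\Omega$ and on its intersection with $\partial\Omega$. Then $\dim V\lesssim\rho^{5d}$. By \eqref{eq:psi}, the orthogonal projection $P_V$ satisfies $\|(I-P_V)\psi(w)\|\lesssim\rho^{-5}\jb w^3$.

Let $\Pi$ be the orthogonal projection of $\R^m$ onto $A^*V$. Then $P_VA(I-\Pi)=0$. On the event \eqref{eq:good1}, the Hilbert--Schmidt norms therefore satisfy
\[
\|\Pi\|_\HS\lesssim\rho^{5d/2},\qquad
\|A(I-\Pi)\|_\HS\le\|(I-P_V)A\|_\HS\lesssim\rho^{-5}\Gamma(W(s))^{1/2}\lesssim\rho^{-2}.
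\]
Both operators depend only on the hidden weights. The $a_i$ are independent and symmetric, with $\|a_i\|_{L^p}\lesssim\sqrt p\,\rho$ for all $p\ge2$. For a fixed operator $Z$ into a Hilbert space, the Kahane--Khintchine and Minkowski inequalities give $(\E\|Za\|^p)^{1/p}\lesssim p\rho\|Z\|_\HS$. Condition on the hidden weights and take $p=\Lambda$. Outside a further event of probability $2e^{-\Lambda}$, we obtain
\begin{equation}\label{eq:cancel}
|\Pi a|\le C\Lambda\rho^{1+5d/2}\le M/2,\qquad \|A(I-\Pi)a\|\le C\Lambda/\rho\le\eps .
\end{equation}

Next we fit the data. If $s<\Lambda^2$, let $c=0$. If $s\ge\Lambda^2$, let $c_i=m^{-1/2}\omega(w_i)/\pi_s(w_i)$. In the second case $\pi_s\gtrsim\rho^{-d-1}$ on the support of $\omega$, so $|c|\le C\Lambda\rho^{d+1}\le M/2$. Moreover, $Ac$ is an average of $m$ independent terms with mean $\int\psi\,\omega\d w$ and norm $O(\Lambda^3\rho^{d+1})$. By Chebyshev's inequality, $\|Ac-y\|\le2\eps$ outside an event of probability $O(\Lambda^8\rho^{2d+2}/m)$.

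Put $v=c-\Pi a$. Then $|v|\le M$ and
\[
\one_{s\ge\Lambda^2}\,y-F(W(s))-J(W(s))v=\big(\one_{s\ge\Lambda^2}\,y-Ac\big)-A(I-\Pi)a
\]
has norm at most $3\eps$. The exceptional probabilities, summed over the grid, are $O(\Lambda^{-2})$.

\emph{Step 4: between grid points.} Keep $v$ constant on $[s,s+\kappa)$ for each grid point $s$, and let
\[
Y_s=\sup_{s\le s'\le s+\kappa}\Big(\|F(W(s'))-F(W(s))\|+M\|A(s')-A(s)\|_\HS\Big).
\]
For the first term, use \eqref{eq:fluct} with the centered function $H=a\psi(w;z)$ and $p=4$, and integrate in $z$. For the second, use $|\psi(w)-\psi(\bar w)|\lesssim(\jb w+\jb{\bar w})^2|w-\bar w|$. This gives $\|Y_s\|_{L^4(\P)}\lesssim M\rho^3\sqrt\kappa$, and hence
\[
\P\big(\max_sY_s>\eps\big)\lesssim\frac{\rho^2}\kappa\cdot\frac{M^4\rho^{12}\kappa^2}{\eps^4}\le\frac{\Lambda^4}\rho=\Lambda^{-3}.
\]
Outside this event, \eqref{eq:good2} holds for all $s\in[0,\rho^2]$. \qed

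\section{Proofs for Section \ref{sec:fgd}}

\subsection{Proof of Lemma \ref{lem:step}}

Let $t<\nu$. By \eqref{eq:sizes}, Lemma \ref{lem:lin} applies with $\bar\theta=W(S_t)$ and $D=D_t$. Together with \eqref{eq:good1}, it gives
\begin{equation}\label{eq:lowerbounds}
\eta_t\gtrsim\eta(1+S_t)^{-3},\qquad \inf_z|\nabla F(\theta(t);z)|\gtrsim1 .
\end{equation}
Since $|v_t|\le m^{1/12}$, it also gives
\[
J(\theta(t))(D_t-v_t)=F(\theta(t))-F(W(S_t))-J(W(S_t))v_t+O(m^{-1/12}).
\]
Using \eqref{eq:good2}, we conclude that
\begin{equation}\label{eq:key}
J(\theta(t))(D_t-v_t)=r_t+\one_{S_t<\Lambda^2}\,y+e_t,\qquad\|e_t\|\le5\eps .
\end{equation}
By \eqref{eq:Gamma} and the choice of $\eta_t$,
\begin{equation}\label{eq:clock}
\E_th_t=\eta_t^2\int r_t^2\,|\nabla F(\theta(t);z)|^2\d\mu\lesssim\eta\,\eta_t\|r_t\|^2 .
\end{equation}
In particular $4\E_th_t\le\frac12\eta_t\|r_t\|^2$. Also $-2(r_t,e_t)\le\frac12\|r_t\|^2+50\eps^2$. Since $\nabla L=J^*r$, \eqref{eq:moments} and \eqref{eq:key} yield
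\begin{align*}
\E_t|D_{t+1}-v_t|^2-|D_t-v_t|^2
&=-2\eta_t\big(r_t,J(\theta(t))(D_t-v_t)\big)+4\E_th_t\\
&\le-\frac{\eta_t}2\|r_t\|^2+50\eps^2\eta_t+\one_{S_t<\Lambda^2}\,\eta_t\int\Big(2\Lambda|r_t|-\frac{r_t^2}2\Big)\d\mu .
\end{align*}
For every real $r$, considering $|r|\le1$ and $|r|>1$ separately and using $\eps\ge1/\Lambda$,
\[
2\Lambda|r|-r^2/2\le\eps^2+2\Lambda^4\min\{r^2,1\}.
\]
By \eqref{eq:lowerbounds} and $\eta_t\le1$, we have $\min\{h_t,1\}\gtrsim\eta_t^2\min\{\zeta_t^2,1\}\min\{r_t(z_t)^2,1\}$. So, if $S_t<\Lambda^2$,
\[
\eta_t\int\min\{r_t^2,1\}\d\mu\lesssim\frac1{\eta_t}\E_t\min\{h_t,1\}\lesssim\frac{\Lambda^6}\eta\,\E_t\min\{h_t,1\}.
\]
The last three displays prove the lemma. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Since $\nu\le T$, we have $\sum_{t<\nu}\eta_t\le2\tau$. By \eqref{eq:lowerbounds}, each of these step sizes is $\gtrsim\eta\rho^{-6}$. Hence, surely,
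\[
\nu\le C\tau\rho^6/\eta\le\Lambda^{57}\eta^{-2}.
\]
By the definition of the clock, $\sum_t\one_{S_t<\Lambda^2}\min\{h_t,1\}\le\Lambda^2+1$. Sum Lemma \ref{lem:step} over $t<\nu$ and take expectations:
\begin{equation}\label{eq:summed}
\E\sum_{t<\nu}\big(|D_{t+1}-v_t|^2-|D_t-v_t|^2\big)+\E\sum_{t<\nu}\eta_tL(\theta(t))\lesssim\eps^2\tau+\frac{\Lambda^{12}}\eta=2Q .
\end{equation}
If $\nu\ge1$, the first sum equals
\[
|D_\nu-v_{\nu-1}|^2-|v_0|^2-\sum_{t=1}^{\nu-1}\big(|D_t-v_t|^2-|D_t-v_{t-1}|^2\big).
\]
The clock is nondecreasing, so at most $n$ terms of the last sum are nonzero. Each is $O(M\bar D)$, because $|D_t|\le\bar D$ for $t<\nu$. By \eqref{eq:sizes}, the first sum in \eqref{eq:summed} is thus at least $\frac12|D_\nu|^2-CQ$. This also holds if $\nu=0$. Therefore
\begin{equation}\label{eq:final}
\E|D_\nu|^2+\E\sum_{t<\nu}\eta_tL(\theta(t))\lesssim Q .
\end{equation}
By \eqref{eq:clock}, this also controls the clock:
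\[
\E S_\nu=\E\sum_{t<\nu}\E_th_t\lesssim\eta Q=\Lambda^{12}.
\]
Since $\bar D^2=\Lambda^2Q$ and $\rho^2=\Lambda^{14}$, Markov's inequality shows that the events $|D_\nu|>\bar D$ and $S_\nu>\rho^2$ have probability $O(\Lambda^{-2})$. So does the exceptional event of Lemma \ref{lem:brown}. Hence $\cE=\{\nu=T\}$ has probability at least $1-1/\Lambda$. On $\cE$ we have $\sum_{t<T}\eta_t\ge\tau$, and \eqref{eq:final} gives $\E[L(\hat\theta)\one_\cE]\lesssim Q/\tau=\eps^2$. \qed

\section{Proof for Section \ref{sec:flow}}

Set $S_t=\eta\int_0^tL(\theta(t'))\d t'$ and $D_t=-\int_0^t\nabla L(\theta(t'))\d t'$. Let $\nu$ be the first time at which $t=\tau$, $S_t=\rho^2$ or $|D_t|=\bar D$. The local martingale $\theta(t)-D_t$ has covariation matrix $S_tI$. Since $S_t$ and $D_t$ are bounded before $\nu$, the solution exists up to $\nu$. By the time change theorem \cite[Chapter V]{RY}, on an enlarged probability space $\theta(t)=W(S_t)+D_t$ for $t\le\nu$, where $W$ is a standard Brownian motion started at $\theta(0)$.

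Work on the event of Lemma \ref{lem:brown}, and let $v_t=v(S_t)$. Then \eqref{eq:key} holds for $t\le\nu$. Since $2|(r_t,y)|\le\eps^2+\Lambda^4\|r_t\|^2$, we have between the jumps of $v_t$
\[
\frac{\rm d}{{\rm d}t}|D_t-v_t|^2=-2\big(r_t,J(\theta(t))(D_t-v_t)\big)
\le-\|r_t\|^2+51\eps^2+\Lambda^4\one_{S_t<\Lambda^2}\|r_t\|^2 .
\]
By the definition of $S_t$, the integral of $\one_{S_t<\Lambda^2}\|r_t\|^2$ is at most $2\Lambda^2/\eta$. The jumps contribute $O(nM\bar D)=O(Q)$. Hence
\[
|D_\nu|^2+\int_0^\nu\|r_t\|^2\d t\lesssim Q,\qquad S_\nu\lesssim\eta Q=\Lambda^{12}.
\]
For large $\Lambda$ this implies $|D_\nu|<\bar D$ and $S_\nu<\rho^2$, so $\nu=\tau$. Dividing by $\tau$ proves Theorem \ref{thm:flow}. \qed

\section{Proofs for Section \ref{sec:example}}

\subsection{Proof of Lemma \ref{lem:flat}}

Let $\Theta(w)=(\psi(w),y_K)$. In $\Theta$ and $\nabla\Theta$ we may drop the boundary integral and extend the interior integral to $\R^d$, with an error $O(\jb w^2e^{-cK})$. What remains is a finite sum of integrals
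\[
\int_{\R^d}p(x)\,\sigma^{(j)}(w\cdot\tilde x)\,e^{\pm{\rm i}Kx_1-K|x-x_0|^2}\d x,\qquad j\in\{2,3\},
\]
where $p$ is a polynomial of degree at most three with coefficients $O(K^C\jb w^2)$. Shift $x_1$ to $x_1\pm{\rm i}\lambda$ with $\lambda=1/(2\jb w)$. The argument of $\sigma^{(j)}$ stays in the strip $|{\rm Im}|\le1/2$, where this function is holomorphic and bounded. The modulus of the exponential is multiplied by $e^{-K\lambda+K\lambda^2}\le e^{-K\lambda/2}$. Consequently
\[
\bar\Theta(w):=\sup_{|\bar w-w|\le1}\big(|\Theta(\bar w)|+|\nabla\Theta(\bar w)|\big)\lesssim K^C\jb w^2e^{-cK/\jb w}.
\]
Splitting the Gaussian expectation at $\jb w=K^{1/3}$ gives $\E\bar\Theta(w_i(0))^2\le\delta_K^4$ for large $K$, if the constant in $\delta_K$ is small enough.

Since the $a_i(0)$ are independent and centered, $\E(F(\theta(0)),y_K)^2\le\delta_K^4$. If $\max_i|\theta_i-\theta_i(0)|\le1$, the Cauchy--Schwarz inequality gives
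\[
|(F(\theta)-F(\theta(0)),y_K)|\le2\Big(\frac1m\sum_i\bar\Theta(w_i(0))^2\Big)^{1/2}|\theta-\theta(0)| .
\]
By Markov's inequality, the lemma fails with probability at most $5\delta_K^2\le\delta_K$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Here $D_t=\theta(t)-\theta(0)$. We use throughout that $\|r_t\|\ge\alpha-(F(\theta(t)),y_K)$.

(i) Initially $\|r_0\|=\alpha\le1$. Suppose that $\|r_t\|\le1$, and let $\Gamma_t=\Gamma(\theta(t))$. On the unit ball around $\theta(t)$ we have $\Gamma\lesssim\Gamma_t$. By \eqref{eq:Gamma} and \eqref{eq:hess}, the Jacobian, the residual and the Hessian of $F$ are all $O(\Gamma_t^{1/2})$ on this ball. So the Hessian of $L$ is $O(\Gamma_t)$ there. For small $\eta$, the GD step thus has length at most $1/2$ and satisfies
\[
L(\theta(t+1))\le L(\theta(t))-\frac{|D_{t+1}-D_t|^2}{2\eta_t}\le L(\theta(t))-\frac12|D_{t+1}-D_t|^2 .
\]
By induction, these statements hold for all $t$.

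Work on the event of Lemma \ref{lem:flat}, and suppose that $|D_t|\le1/2$. Then $|D_{t+1}|\le1$, and so
\[
L(\theta(t+1))\ge\frac{\alpha^2}2-\alpha(F(\theta(t+1)),y_K)\ge L(\theta(0))-2\delta_K .
\]
It follows that
\[
|D_{t+1}|^2\le(t+1)\sum_{j\le t}|D_{j+1}-D_j|^2\le4(t+1)\delta_K .
\]
By induction, $|D_t|\le1/2$ for all $t\le1/(16\delta_K)$. Lemma \ref{lem:flat} gives the claim.

(ii) The event $\max_i|\theta_i(0)|>m^{1/12}$ has probability $O(1/T_0)$. On it set $\nu=0$. Otherwise let $\nu$ be the first $t$ with $t=T_0$ or $|D_t|>T_0$. For $t<\nu$, Lemma \ref{lem:lin} with $\bar\theta=\theta(0)$ gives $J(\theta(t))D_t=r_t+e_t$ with $\|e_t\|\lesssim1+\|F(\theta(0))\|$. For both methods, \eqref{eq:Gamma} then yields
\[
\E_t|D_{t+1}|^2\le|D_t|^2-2\eta_t(r_t,r_t+e_t)+C\eta\,\eta_t\|r_t\|^2\le|D_t|^2-\frac{\eta_t}2\|r_t\|^2+\eta_t\|e_t\|^2 .
\]
Since $\E\|F(\theta(0))\|^2\lesssim1$, we obtain
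\[
\E|D_\nu|^2+\E\sum_{t<\nu}\eta_t\|r_t\|^2\lesssim T_0 .
\]
In particular, $\P(|D_\nu|>T_0)\lesssim1/T_0$. For $t<\nu$ we also have $|\nabla_{\theta_i}F(\theta(t);z)|\lesssim m^{-1/4}$, and so
\[
\E\max_{i}\max_{t\le\nu}|\theta_i(t)-\theta_i(0)|\lesssim m^{-1/4}\,\E\sum_{t<\nu}\eta_t\|r_t\|\lesssim m^{-1/4}T_0\le1/T_0 .
\]
Thus, with probability $1-O(1/T_0)$, Lemma \ref{lem:flat} applies to every $\theta(t)$ with $t\le T_0$ and gives $|(F(\theta(t)),y_K)|\le\delta_K(1+T_0)\le2\delta_K^{1/2}$. \qed

\end{document}
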